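# Learned conservation laws give minimax optimal forecasts for all time in exponentially relaxing GENERIC systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermodynamically consistent networks conserve an energy that is itself learned from noisy data. We determine what this constraint achieves for systems that relax exponentially to equilibrium on the level sets of their conserved quantities. Suppose that a model is $C^1$-close to the true field, has weak-form residual $\eta$, and exactly conserves as many quantities as the system. We prove that its forecast error is $O(\eta\log(1/\eta))$ uniformly in time, provided that the condition number of the learned quantities is at most $\exp(c/\eta)$. Both the logarithm and the threshold are sharp in order. We then consider $C^\beta$ fields on $\mathbb R^d$, with integer $\beta\ge2$, observed through $N$ trajectories of $K$ samples each. The initial states are random and unknown, and $K$ lies between two explicit powers of $N$. Under Gaussian noise, on sets of initial states that surround an equilibrium, the minimax sup-norm forecast error is of order $(\log n/n)^{\beta/(2\beta+d)}$, $n=NK$, at every horizon from $1$ to $\infty$. It is attained by a GENERIC model fitted to window averages against a single test function. Without the conservation law the rate is the same at bounded horizons, but every method has a worst-case error of order one after a time of order $\log n$.

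**Key words.** data-driven discovery, GENERIC formalism, weak formulation, long-time prediction, minimax rates

## 1. Introduction

A learned dynamical system is usually trained on short records and then run for much longer. This is a main reason to build physical laws into the model. For closed dissipative systems, the GENERIC formalism [2] encodes the conservation of energy and the growth of entropy. These laws can be encouraged by penalties [3] or imposed exactly by the architecture [4, 5, 6, 7].

Measurement noise is a separate difficulty. Weak formulations address it by integrating the data against test functions [8], and their consistency is understood for dictionary models [9]. Park, Hashim, Cheung, Choi and Shin [1] combined the weak form with GENERIC formalism informed neural networks (GFINNs). They report accurate trajectories and energy contours under substantial noise. Their theory shows that equal velocities along trajectories give equal trajectories, and it analyzes the estimation of $\lambda$ in $\dot x=\lambda x$.

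These works leave open whether the constraint provably improves prediction. The error estimate for metriplectic networks in [6] is of Gronwall type and deteriorates with the horizon. The minimax theory of [10, 11] concerns the vector field itself, with known initial states. Uniform-in-time bounds are classical near an isolated stable equilibrium [12], but a conservation law makes equilibria non-isolated. Geometric integrators control the resulting drift by preserving a *known* invariant or structure [13]. A network knows neither. It conserves a function $\widehat E$ that never appears in the data, and whose gradient may be nearly degenerate.

The present work answers the question for systems that relax exponentially to equilibrium.

- **A learned invariant is enough** (Theorem 4.1). For a $C^1$-close model that conserves as many quantities as the system, a small short-time weak residual controls the error for all time. The learned invariants need only avoid exponentially bad conditioning. For GFINNs this is a mild bound on the network size.
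- **One test function gives the optimal rate** (Theorem 4.2). Window averages of the data serve as coordinates with little noise. A loss written in these coordinates removes the logarithm of Theorem 4.1, for $K$ in an explicit polynomial range of $N$.
- **The value of the constraint is identified** (Theorem 4.3). In that range, it leaves the minimax rate unchanged at bounded horizons. It extends the horizon of consistent prediction from order $\log n$ to infinity.

Several classical ideas enter the proofs. The gradient of a first integral solves the adjoint variational equation, an observation that goes back to Poincaré [14]. Invariant cones come from the theory of normal hyperbolicity [15]. Filtered observations were used as coordinates in [16], and instrumental variables were combined with weak forms in [17]. We also use local polynomial regression and standard testing bounds [18, 19].

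Section 2 gives the setup, and Section 3 constructs the loss. Section 4 states the results. Section 5 contains examples, including those that prove sharpness, and Section 6 concludes. The proofs of the theorems are in Appendix A.

## 2. Problem setup and preliminary

Consider $\dot x=f(x)$ in $\mathbb R^d$, with flow $\Phi_t$. Let $\Omega_R$ be the closed ball of radius $R$ about the origin. Fix a compact set $X\subset\Omega_1$ of initial states to be forecast, an integer $\beta\ge2$, and constants $B\ge1$ and $T>0$. The bound $\|f\|_{C^\beta}\le B$ means that all derivatives of order $0,\dots,\beta$ have norm at most $B$. We set
$$t_0=\min\{T/3,\ 1/(100B)\}.$$
A model is a vector field $g$, with flow $\Phi^g_t$.

### 2.1. GENERIC formalism and relaxing systems

A field is GENERIC if
$$f=L\nabla E+M\nabla S,\qquad L=-L^\top,\quad M=M^\top\succeq0,\quad L\nabla S=M\nabla E=0 .$$
Our results hold whether or not the Jacobi identity is required of $L$. A system may conserve more than its energy, so from now on $E$ takes values in $\mathbb R^m$, with $1\le m<d$. The basic case is $m=1$.

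**Definition 2.1.** The class $\mathcal C$ consists of the fields with $\|f\|_{C^\beta}\le B$ for which some $E$ satisfies the following.

- **(C1)** $\|E\|_{C^2}\le B$ and $DE\,f=0$. On $\Omega_2$, the smallest singular value satisfies $\sigma_{\min}(DE)\ge1/B$.
- **(C2)** Trajectories from $X$ stay in $\Omega_1$. At every point $z$ of these trajectories,
$$|D\Phi_t(z)v|\le Be^{-t/B}|v|+B|DE(z)v|\qquad(t\ge0,\ v\in\mathbb R^d).$$

Condition (C2) says that perturbations within a level set of $E$ decay exponentially. Suppose that every trajectory from $X$ stays in $\Omega_1$ and converges to an equilibrium that is linearly stable within its level set. Then (C2) holds for some $B$. Indeed, by compactness $D\Phi_t$ halves the vectors of $\ker DE$ at some common time, and one iterates this using the conservation of $E$.

Let $\mathcal G$ be the set of fields in $\mathcal C$ that are GENERIC on $\Omega_2$. Let $\mathcal F\supset\mathcal G$ be the set of all fields with $\|f\|_{C^\beta}\le B$ whose trajectories from $X$ stay in $\Omega_1$. No part of $E,S,L,M$ is known to the learner.

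### 2.2. Weak residual

Along a true trajectory, the weak form of a model has residual
$$\int\big(\dot\phi\,x+\phi\,g(x)\big)\,dt=\int\phi\,(g-f)(x)\,dt .$$
Consider test functions supported in $(0,t_0)$ with $\int|\dot\phi|\le2$, and initial states in $\Omega_{3/2}$. Up to a factor of two, the largest residual is
$$\eta(g)=\sup_{x\in\Omega_{3/2}}\ \sup_{0\le t\le t_0}\Big|\Phi_t(x)-x-\int_0^tg(\Phi_s(x))\,ds\Big| .$$
For Lipschitz $g$, Gronwall's inequality shows that $\eta(g)$ is comparable to the largest value of $|\Phi^g_t(x)-\Phi_t(x)|$ over the same $x$ and $t$. It can be much smaller than $\sup|g-f|$.

### 2.3. Models that carry conservation laws

**Definition 2.2.** A field $g$ *carries $m$ conservation laws with condition number $\Lambda$* if there is a nonconstant $\widehat E\in C^1(\Omega_2;\mathbb R^m)$ such that, on $\Omega_2$,
$$D\widehat E\,g=0,\qquad |g(x)|\,\sup_{\Omega_2}\|D\widehat E\|\le\Lambda\,\sigma_{\min}(D\widehat E(x)).$$

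The definition allows $\widehat E$ to have critical points, and it does not mention the true $E$. Every member of $\mathcal C$ satisfies it with $\Lambda=B^3$.

Every GFINN with a nonconstant energy network satisfies it with $m=1$. In that architecture the friction matrix is $Q^\top HQ$, where $H$ is a matrix-valued network and $Q$ is linear in $\nabla\widehat E$ [4]. Hence
$$|g|\le\big(\|L\|+C\|H\|\,|\nabla\widehat E|\,|\nabla\widehat S|\big)\,|\nabla\widehat E| .$$
For tanh networks of depth $D$, with all widths and weights at most $W\ge2$, we may therefore take $\log\Lambda\le CD\log W$.

### 2.4. Noisy data

We observe
$$y^{(i)}_k=\Phi_{t_k}(x_0^{(i)})+\epsilon^{(i)}_k,\qquad t_k=kT/K,\quad 0\le k\le K,\quad 1\le i\le N .$$
The initial states are unknown and i.i.d. Their density is supported in $\Omega_5$, is at most $B$, and is at least $1/B$ on $\Omega_4$. The noise vectors are independent of each other and of the initial states. They are centered and sub-Gaussian with parameter $\sigma$, and their laws are unknown. We assume
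$$N^{\gamma_1}\le K\le N^{\gamma_2}\quad\text{for fixed}\quad \frac{\beta}{\beta+d}<\gamma_1\le\gamma_2<\frac{2\beta}{d},\tag{2.1}$$
and we write
$$n=NK,\qquad h=(\log n/n)^{1/(2\beta+d)},\qquad r_n=h^\beta .$$
The observation time $T$ and the noise level stay fixed as $n\to\infty$.

## 3. Weak formulation-based learning framework: window coordinates

### 3.1. Window averages as coordinates

Fix a Lipschitz function $\phi\ge0$, supported in $[0,t_0]$, with $\int\phi=1$. A normalized polynomial test function from [1] will do. Define
$$A(x)=\int\phi(t)\Phi_t(x)\,dt .$$
Since $|A(x)-x|\le1/100$ and $\|DA-I\|\le1/50$, the map $A$ is a diffeomorphism of $\mathbb R^d$. Put
$$Q_s=\Phi_s\circ A^{-1}\quad(0\le s\le t_0),\qquad P=A\circ\Phi_{t_0}\circ A^{-1}.$$
Their derivatives of orders $1,\dots,\beta$ are bounded by a constant. For a model with $\|g\|_{C^\beta}\le B$, define $A^g,Q^g_s,P^g$ in the same way.

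These coordinates are useful because $A(x(t))$ is observed with noise of order $K^{-1/2}$ and with no smoothing bias. Moreover, $P(a)-a$ is a weak-form functional. It equals $-\int\dot\psi\,x\,dt$ along the trajectory from $A^{-1}(a)$, where $\psi(t)=\int_{t-t_0}^t\phi$.

### 3.2. Local regression and the weighted loss

Split each trajectory into its even and odd samples, and form
$$\bar y^{(i)}_{\rm e}(t)=\frac{2T}{K}\sum_{l\text{ even}}\phi(t_l-t)y_l^{(i)},\qquad 
\bar y^{(i)}_{\rm o}(t)=\frac{2T}{K}\sum_{l\text{ odd}}\phi(t_l-t)y_l^{(i)} .$$
Let $U$ be the vector of monomials of degree at most $\beta-1$. Given a point $a$, a bandwidth $b$ and responses $Y_{ik}$, find the vector polynomial $p$ of degree at most $\beta-1$ that solves
$$\sum_{i}\sum_{k:\,t_k\le t_0}\mathbf 1\{|\bar y^{(i)}_{\rm e}(t_k)-a|\le b\}\;U\Big(\frac{\bar y^{(i)}_{\rm e}(t_k)-a}{b}\Big)\Big(Y_{ik}-p\big(\bar y^{(i)}_{\rm o}(t_k)\big)\Big)^{\!\top}=0 .\tag{3.1}$$
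The output is $p(a)$, or $0$ if the system is singular. We use two choices.

- For $\widehat Q_s(a)$, take $b=h$ and let $Y_{ik}$ be the odd sample nearest to time $t_k+s$.
- For $\widehat P_b(a)$, take $Y_{ik}=\bar y^{(i)}_{\rm o}(t_k+t_0)$.

More trajectories pass through a point where the flow is fast, so $P$ can be estimated more accurately there. Accordingly, set
$$\omega(a)=1+\Big\lfloor\log_2\min\big\{n,\ 1+|\widehat P_h(a)-a|/h\big\}\Big\rfloor,\qquad \widehat P(a)=\widehat P_{h/\omega(a)}(a).$$
Let $a$ range over a $1/n$-net of $\Omega_3$ with $O(n^d)$ points, and let $s$ range over the sampling times in $[0,t_0]$. The loss is
$$\mathcal L(g)=\max_{a,s}|Q_s^g(a)-\widehat Q_s(a)|+\max_a\ \omega(a)^2\,|P^g(a)-\widehat P(a)| .\tag{3.2}$$
It involves only short trajectories of the model. It uses neither the noise law nor a forecast horizon.

## 4. Analysis: Long-time forecasts

### 4.1. From the weak residual to all times

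Let $\Pi(x)$ be the orthogonal projection onto $\ker DE(x)$.

**Theorem 4.1.** *There are $c,C>0$, depending only on $d,B,t_0$, with the following property. Let $f\in\mathcal C$, and let $g\in C^1(\Omega_2)$ carry $m$ conservation laws with condition number $\Lambda$. Let $\eta(g)\le\eta<1/2$ with $\eta>0$, and put $\delta=\|g-f\|_{C^1(\Omega_2)}$. Suppose that*
$$\delta\le c,\qquad \eta\log\frac{2+\Lambda}{\eta}\le c .\tag{4.1}$$
*Then, for every $x\in X$, the trajectory $\widehat x(t)=\Phi^g_t(x)$ exists for all $t\ge0$, and:*

1. $\displaystyle\sup_{t\ge0}|\widehat x(t)-\Phi_t(x)|\le C\eta\log(1/\eta)$.
2. *For $t\ge s\ge0$, $|g(\widehat x(t))|\le Ce^{-(t-s)/C}|g(\widehat x(s))|$. In particular, $\widehat x(t)$ converges to an equilibrium.*
3. *Each component of $\widehat E$ satisfies $|\Pi(x)\nabla\widehat E_i(x)|\le C\delta\,|\nabla\widehat E_i(x)|$.*

*Proof.* See Appendix A.1.

The condition number appears only in the hypothesis, and the error bound does not depend on it. For a GFINN, the second condition in (4.1) asks only that $D\log W$ be at most a small multiple of $1/\eta$.

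When $m=1$, part 3 says that the learned energy contours are tangent to the true ones up to an angle $O(\delta)$, although no energy values are supplied. The values cannot be recovered in this setting, since a monotone function of $\widehat E$ is also conserved.

The mechanism is as follows. If a learned trajectory drifts across the true level sets, then the gradient of some learned invariant must grow exponentially along it. Drifting a fixed distance takes a time of order at least $1/\eta$. It therefore requires $\log\Lambda\gtrsim1/\eta$.

### 4.2. Learning from noisy data

From now on, constants may also depend on $\beta,T,\sigma,\phi,\gamma_1,\gamma_2$.

**Theorem 4.2.** *Let $\|f\|_{C^\beta}\le B$, and let the data be as in Section 2.4. For large $n$, the following hold with probability at least $1-1/n$.*

1. $\mathcal L(f)\le C_0r_n$.
2. *Every $g$ with $\|g\|_{C^\beta}\le B$ and $\mathcal L(g)\le2C_0r_n$ satisfies $|\Phi_t^g-\Phi_t|\le Cr_n$ on $\Omega_{5/2}$ for $0\le t\le t_0$.*
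3. *If, in addition, $f\in\mathcal C$ and $g$ carries $m$ conservation laws with $\log(2+\Lambda)\le c/r_n$, then*
$$\sup_{x\in X}\ \sup_{t\ge0}|\Phi^g_t(x)-\Phi_t(x)|\le Cr_n .$$

*Proof.* See Appendix A.2.

The statement is simultaneous over all such $g$. It applies to any trained network that meets the conditions, however it was obtained.

### 4.3. Minimax rates with and without the constraint

For a class $\mathcal H$ and a horizon $\tau$, define
$$\mathcal R_{\mathcal H}(\tau)=\inf_{\widehat x}\ \sup_{f\in\mathcal H}\ \mathbb E\sup_{x\in X}\ \sup_{0\le t\le\tau}|\widehat x(t;x)-\Phi_t(x)| .$$
The infimum is over all forecasts built from the data. They need not come from a differential equation.

**Theorem 4.3.** *Let the data be as in Section 2.4, with $N(0,\sigma^2I)$ noise and $\sigma>0$. Let $f_*$ be GENERIC on $\Omega_2$ and satisfy Definition 2.1 for some constant. Assume that $f_*$ and its $E$ are smooth with bounded derivatives, and that $f_*$ has an equilibrium in the interior of $X$. Let $B$ be large enough, depending on $f_*$. Then there are $c,C,\lambda>0$ such that, for large $n$,*
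$$c\,r_n\le\mathcal R_{\mathcal G}(\tau)\le C\,r_n\qquad(1\le\tau\le\infty),\tag{4.2}$$
$$c\max\big\{r_n,\ \min\{1,n^{-1/2}e^{\lambda\tau}\}\big\}\le\mathcal R_{\mathcal F}(\tau)\le C\,r_ne^{C\tau}\qquad(1\le\tau<\infty).\tag{4.3}$$
*One estimator attains the upper bound in (4.2) for all $\tau$, namely a near-minimizer of $\mathcal L$ over $\mathcal G$.*

*Proof.* See Appendix A.3.

Thus the thermodynamic structure gives no gain in rate at a fixed horizon. With it, however, forecasting forever is no harder in rate than forecasting for one unit of time.

The fields that force the exponential growth in (4.3) can be chosen in any $C^\beta$ neighborhood of $f_*$, with $\lambda$ depending on the neighborhood. They conserve $m-1$ of the $m$ quantities exactly. Omitting a single conservation law therefore already limits the horizon to order $\log n$.

## 5. Examples

The examples in this section are analytical.

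### 5.1. Linearly damped system

The harmonic version of the damped system considered in [1] is
$$\dot q=p,\qquad\dot p=-q-\gamma p,\qquad\dot S=\gamma p^2,\qquad E=\tfrac12(q^2+p^2)+S,$$
with $\gamma>0$. We cut it off smoothly far from $\Omega_5$ and take $X=\Omega_{1/2}$.

Trajectories from $X$ stay in $\Omega_1$, and $|\nabla E|\ge1$ on $\Omega_2$. A tangent vector $v$ has exponentially decaying components $v_q,v_p$. Its last component is $v_S=\nabla E\cdot v-qv_q-pv_p$, and $\nabla E\cdot v$ is constant in time. Hence (C2) holds, and this system can serve as $f_*$ in Theorem 4.3.

### 5.2. Sharpness of Theorem 4.1

Let $f(e,w)=(0,-w)$ on $\Omega_5\subset\mathbb R^2$, with $E=e$ and $X=\Omega_{1/2}$.

**Proposition 5.1.** *For small $\varepsilon>0$, there are analytic GENERIC fields $g_1,g_2,g_3$ on $\Omega_2$, each carrying one conservation law and satisfying $\eta(g_i)\le C\varepsilon$, such that:*

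1. *$g_1$ has $\delta\le C\sqrt\varepsilon$ and $\Lambda\le C$, and its forecast error is at least $c\,\varepsilon\log(1/\varepsilon)$.*
2. *$g_2$ has $\delta\le\varepsilon$ and $\log\Lambda\le5/\varepsilon$, and its forecast error is at least $1$.*
3. *$g_3$ has $\sup|g_3-f|\le C\varepsilon$ and $\Lambda\le C\varepsilon^{-2}$, and its forecast error is at least $1$.*

*Proof.* For part 1, take
$$g_1=\Big(\frac{\varepsilon w^2}{w^2+\varepsilon},\,-w\Big),\qquad\widehat E=e+\frac\varepsilon2\log(w^2+\varepsilon).$$
This field is GENERIC with $L=0$, $S=-w^2/2$ and $M=g_1g_1^\top/w^2$. Starting from $(0,1/2)$, conservation of $\widehat E$ gives $e(\infty)\ge\frac\varepsilon2\log\frac1{4\varepsilon}$.

For part 2, take $g_2=(\varepsilon,-w)$ and $\widehat E=w\exp(e/\varepsilon)$. This field is GENERIC with $L=0$, $S=\varepsilon e-w^2/2$ and $M=g_2g_2^\top/|g_2|^2$. On $\Omega_2$ we have $\exp(-2/\varepsilon)\le|\nabla\widehat E|\le C\varepsilon^{-1}\exp(2/\varepsilon)$. The trajectory from the origin reaches $e=1$.

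For part 3, take
$$\widehat E=(e+3)\tanh(w/\varepsilon^2),\qquad \chi=\frac{w^2}{\sqrt{w^2+\varepsilon^2}}+\varepsilon^3,\qquad g_3=\chi\,(\partial_w\widehat E,\,-\partial_e\widehat E).$$
This field is GENERIC with $M=0$ and constant $S$. Since $|\chi-|w||\le2\varepsilon$, its second component is $-w+O(\varepsilon)$. Its first component is at most
$$5\,(w^2/\varepsilon+\varepsilon^3)\,\varepsilon^{-2}\operatorname{sech}^2(w/\varepsilon^2)\le C\varepsilon .$$
Also, $\Lambda\le\sup\chi\cdot\sup|\nabla\widehat E|\le C\varepsilon^{-2}$. On $w=0$ we have $\dot e=\varepsilon(e+3)$, so the trajectory from the origin reaches $e=1$. ∎

Thus the logarithm cannot be removed from Theorem 4.1, the threshold for $\Lambda$ has the right order, and $C^1$-closeness cannot be replaced by uniform closeness. In particular, exact thermodynamic consistency together with a small weak residual does not by itself give long-time accuracy. The field $g_2$ also shows that conserving the true energy up to a small violation is not enough.

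## 6. Conclusion

For exponentially relaxing systems, exact conservation of unknown quantities turns short-time weak-form accuracy into accuracy for all time, provided that the model is $C^1$-close and not exponentially ill-conditioned. In the sampling range (2.1), this yields the same minimax rate at every horizon. Without the constraint, consistent prediction stops at times of order $\log n$. The proofs use only the first law and the relaxation of the true system. The learned entropy plays no role.

The statistical guarantee concerns the loss (3.2), not the training loss of [1]. It requires a bound on the derivatives of the model, and we do not address the cost of optimization. Systems whose trajectories do not converge to equilibria, including chaotic ones, remain open, as do sample sizes outside (2.1).

## Appendix A. Proofs of the long-time analysis

### A.1. Proof of Theorem 4.1

Fix $t_1$ with $Be^{-t_1/B}\le1/16$. Write $F=\Phi_{t_1}$ and $G=\Phi^g_{t_1}$. For $x\in X$, set
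$$z_j=F^j(x),\qquad x_j=G^j(x),\qquad u_j=g(x_j),\qquad D_j=|x_j-z_j| .$$

Choose a small radius $r_0$, and then a small $c$. If $|y-z_j|\le r_0$, the trajectories of $f$ and $g$ from $y$ stay in $\Omega_{3/2}$ up to time $t_1$. Gronwall's inequality gives $|\Phi^g_t(y)-\Phi_t(y)|\le C\eta$ for $t\le t_1$, and $|G(y)-F(y)|+\|DG(y)-DF(y)\|\le C\delta$. Using (C2) and the identity $DE(F(y))DF(y)=DE(y)$, we obtain
$$|DG(y)v|\le\tfrac18|v|+B|DE(y)v|,\qquad |DE(G(y))DG(y)v-DE(y)v|\le\delta'|v|,\tag{A.1}$$
where $\delta'=C\delta$.

**Step 1: the drift of $E$ controls the error.** Suppose that $D_j\le r_0$. Expand $F$ and $E$ at $z_j$, and use (C2) and $E(z_j)=E(x)$. This gives
$$D_{j+1}\le C\eta+\tfrac1{16}D_j+B|E(x_j)-E(x)|+CD_j^2 .$$
For small $r_0$, the two terms containing $D_j$ sum to at most $D_j/4$. Hence, if $D_0,\dots,D_J\le r_0$, then
$$D_{J+1}\le C\Big(\eta+\max_{j\le J}|E(x_j)-E(x)|\Big).\tag{A.2}$$
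We also have $E(x_j)=E(F(x_j))$, and $|x_{j+1}-x_j|\le C|u_j|$ because $g$ is Lipschitz. Therefore
$$|E(x_{j+1})-E(x_j)|\le C\min\{\eta,|u_j|\}.\tag{A.3}$$

**Step 2: an expanding cone of covectors.** Let $V$ be the pseudoinverse of $DE$. Then $\|V\|\le B$ and $v=\Pi v+V\,DE\,v$. For a row vector $\xi$ at a point, put
$$\alpha=|\xi\Pi|,\qquad\mu=|\xi V|,\qquad\text{so that}\quad|\xi|\le\alpha+B\mu .$$
Let $y$ be as in (A.1), let $\xi'$ be a covector at $G(y)$, and let $\xi=\xi'DG(y)$. Primes denote the quantities attached to $\xi'$.

Applying (A.1) to unit vectors in $\ker DE(y)$ gives $\alpha\le\alpha'/8+\delta'\mu'$. Next let $e\in\mathbb R^m$ be a unit vector. The vector $w=DG(y)V(y)e$ satisfies $|w|\le C$ and $|DE\,w-e|\le B\delta'\le1/2$. This gives $\mu'\le\mu+C\alpha'+\mu'/2$. For small $c$, we conclude that
$$\mu'\le2\mu+C\alpha',\qquad\alpha\le\alpha'/7+2\delta'\mu .$$

Put $\kappa=1/(8B)$, and fix a small constant $\theta_0\le\kappa/2$. Take $c$ so small that $8\delta'\le\theta_0$. For every $\theta\in[8\delta',\theta_0]$,
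$$\alpha>\theta\mu\quad\Longrightarrow\quad\alpha'>5\alpha\ \text{ and }\ \alpha'>\theta\mu' .\tag{A.4}$$
Indeed, $2\delta'\mu<\alpha/4$ gives $\alpha'>21\alpha/4$. Then $\theta\mu'<2\alpha+C\theta\alpha'<\alpha'$.

Since $\widehat E\circ G=\widehat E$, the covectors $\xi_l=e^\top D\widehat E(x_l)$ satisfy $\xi_l=\xi_{l+1}DG(x_l)$ for each fixed $e$. So (A.4) applies to them.

**Step 3: a dichotomy for the velocity.** Assume that $D_0,\dots,D_J\le r_0$. Call $j\le J$ *drifting* if $|DE(x_j)u_j|>\kappa|u_j|$. We have $u_{j+1}=DG(x_j)u_j$, so (A.1) gives
$$|u_{j+1}|\le|u_j|/4\qquad\text{if $j$ is not drifting.}\tag{A.5}$$

Now let $j$ be drifting. Then $u_j\ne0$, so $D\widehat E(x_j)$ has rank $m$ by Definition 2.2. We claim that its row space contains a covector with $\alpha>\theta_0\mu$.

If not, the map $\xi\mapsto\xi V$ is injective on this row space, and hence onto $\mathbb R^m$. Choose $\xi$ in the row space with $\xi V=(DE\,u_j)^\top/|DE\,u_j|$. Then $\mu=1$ and $\alpha\le\theta_0$. Since $D\widehat E\,g=0$,
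$$0=\xi u_j\ge|DE\,u_j|-\theta_0|u_j|>0,$$
a contradiction.

Write the covector provided by the claim as $\xi_j=e^\top D\widehat E(x_j)$ with $|e|=1$. By (A.4),
$$\sigma_{\min}(D\widehat E(x_j))\le|\xi_j|\le C\alpha(\xi_j)\le C\,5^{-(J-j)}\sup\|D\widehat E\| .$$
Definition 2.2 now gives
$$|u_j|\le C\Lambda\,5^{-(J-j)}\qquad\text{if $j$ is drifting.}\tag{A.6}$$

For an arbitrary $j\le J$, apply (A.6) at the last drifting index before $j$, if there is one, and (A.5) after it. Since $\|DG\|\le C$, we obtain
$$|u_j|\le C4^{-j}+C\Lambda5^{-(J-j)} .$$

**Step 4: conclusion.** Summing (A.3) with this bound yields
$$\max_{j\le J}|E(x_j)-E(x)|\le C\eta\log\frac{2+\Lambda}\eta\le Cc .$$
By (A.2), $D_{J+1}\le r_0$ if $c$ is small. Induction shows that $D_j\le r_0$ for all $j$.

We may now let $J\to\infty$ in (A.6). A drifting index would have $u_j=0$, which is impossible. Hence (A.5) holds for every $j$. This proves part 2, because the speed changes by a bounded factor within each step.

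By (A.3), the total drift of $E$ is at most $C\sum_j\min\{\eta,4^{-j}\}\le C\eta\log(1/\eta)$. Then (A.2) proves part 1 at the times $jt_1$, and Gronwall's inequality covers the times in between.

Finally, the covectors $\nabla\widehat E_i(x_l)^\top$ are bounded in $l$. By (A.4) with $\theta=8\delta'$, the one at $x$ must satisfy $\alpha\le8\delta'\mu$. This proves part 3. ∎

### A.2. Proof of Theorem 4.2

By (2.1), there is $c>0$ such that, for large $n$,
$$K^{-1}\le n^{-c}r_n,\qquad Nh^d\ge n^c .\tag{A.7}$$
We first bound the regression errors.

**Lemma A.1.** *For large $n$, the following hold with probability at least $1-1/n$, for all net points $a$, all sampling times $s\le t_0$, and all $b=h/\omega$ with integer $1\le\omega\le1+\log_2n$:*
$$|\widehat Q_s(a)-Q_s(a)|\le Cr_n,$$
$$|\widehat P_b(a)-P(a)|\le C\bigg(b^\beta+\frac{\log n}K+\sqrt{\frac{\log n}{nb^d}\cdot\frac b{b+|P(a)-a|}}\ \bigg).$$

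*Proof.* There are polynomially many choices of $(a,s,b)$. Each bound below fails with probability at most an arbitrarily prescribed power of $1/n$, so union bounds are harmless.

Put $a_{ik}=A(\Phi_{t_k}(x_0^{(i)}))$. Each of $\bar y^{(i)}_{\rm e}(t_k)$ and $\bar y^{(i)}_{\rm o}(t_k)$ equals $a_{ik}$, plus a quadrature error $O(1/K)$, plus a noise average. Their distances from $a_{ik}$ are therefore at most $\Delta=C\sqrt{\log n/K}$. Since $\beta\ge2$, (A.7) gives $\Delta=o(b)$.

*The design.* The densities of the $a_{ik}$ are bounded above, and are bounded below on $\Omega_{7/2}$. Write $U_{ik}=U((a_{ik}-a)/b)$, and consider
$$\frac1K\sum_k\mathbf 1\{|a_{ik}-a|\le2b\},\qquad\frac1K\sum_k\mathbf 1\{|a_{ik}-a|\le b/2\}\,U_{ik}U_{ik}^\top .$$
These variables are independent over $i$ and bounded, with second moments $O(b^d)$. The first has mean $O(b^d)$, and the second has mean at least $cb^dI$. By (A.7), $Nb^d/\log n\to\infty$. Bernstein's inequality shows that their averages over $i$ obey the same bounds.

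Let $n_i$ be the number of indices $k$ selected in (3.1) for trajectory $i$. It follows that $\sum_in_i\le Cnb^d$. The matrix of (3.1), written in the scaled monomials, differs by $O(nb^d\Delta/b)$ from a symmetric matrix that is at least $cnb^dI$. Its inverse therefore has norm at most $C/(nb^d)$.

*The number of visits.* Let $v=|f(A^{-1}(a))|$, so that $|P(a)-a|\le Cv$. At a selected time, the state lies within $3b$ of $A^{-1}(a)$. If $v\ge6Bb$, its speed is then at least $v/2$. During a time $t_0$ the velocity changes by at most $1/50$ of its size. So the trajectory spends a time at most $Cb/v$ in this ball. In all cases, since $Kb\ge1$,
$$n_i\le CK\,\frac b{b+|P(a)-a|}.\tag{A.8}$$

*The residual.* Let $p_*$ be the Taylor polynomial of degree $\beta-1$ at $a$ of the target, which is $Q_s$ or $P$. For selected indices,
$$Y_{ik}-p_*(\bar y^{(i)}_{\rm o}(t_k))=\zeta_{ik}-Dp_*(a_{ik})\zeta'_{ik}+O(b^\beta+\Delta^2).$$
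Here $\zeta_{ik}$ is the noise in $Y_{ik}$, and $\zeta'_{ik}$ is the noise in $\bar y^{(i)}_{\rm o}(t_k)$.

Condition on the initial states and the even samples. The noise part of (3.1), evaluated at $p_*$, is then a linear combination of the independent odd noise vectors with fixed coefficients. Window averages give each noise vector of trajectory $i$ a coefficient $O(n_i/K)$. They contribute at most $C\sum_in_i^2/K$ to the sum of squared coefficients. Raw responses occur only for $\widehat Q_s$. Each raw sample is used a bounded number of times, so they contribute at most $C\sum_in_i$.

The sum of squared coefficients is thus at most $Cnb^d$ for $\widehat Q_s$. By (A.8), it is at most $Cnb^d\cdot b/(b+|P(a)-a|)$ for $\widehat P_b$. Apply the sub-Gaussian tail bound and multiply by the inverse matrix. Since $\log n/(nh^d)=r_n^2$, both claims follow. ∎

We work on the event of Lemma A.1.

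**Part 1.** We have $|\widehat P_h-P|\le Cr_n=o(h)$ on the net. Hence
$$2^{\omega(a)}\asymp1+|P(a)-a|/h .\tag{A.9}$$
The lemma with $b=h/\omega$, together with (A.7), gives
$$|\widehat P(a)-P(a)|\le Cr_n\big(\omega^{-\beta}+n^{-c}\log n+\omega^{d/2}2^{-\omega/2}\big)\le Cr_n\,\omega^{-2}.$$
With the bound for $\widehat Q_s$, this shows that $\mathcal L(f)\le C_0r_n$.

**Part 2.** Use the triangle inequality on the net, and then Lipschitz continuity in $a$ and $s$. For all $a\in\Omega_3$ and $s\le t_0$,
$$|Q^g_s(a)-Q_s(a)|\le Cr_n,\qquad|P^g(a)-P(a)|\le\frac{Cr_n}{\log^2(2+|P(a)-a|/h)} .\tag{A.10}$$
The second bound uses (A.9). Taking $s=0$ shows that $(A^g)^{-1}$ and $A^{-1}$ differ by $O(r_n)$ on $\Omega_3$. Hence $|A^g-A|\le Cr_n$ on $\Omega_{5/2}$. Since $\Phi^g_s=Q^g_s\circ A^g$ and $\Phi_s=Q_s\circ A$, part 2 follows.

**Part 3.** Part 2 gives $\eta(g)\le Cr_n$. It also gives $|g-f|\le C(r_n/t+t)$ on $\Omega_{5/2}$ for every $0<t\le t_0$. Taking $t=\sqrt{r_n}$ and interpolating with the $C^2$ bound yields $\delta\le Cr_n^{1/4}$. So Theorem 4.1 applies. By (A.2), it remains to show that $E$ drifts by $O(r_n)$ along $\widehat x(t)=\Phi^g_t(x)$.

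Put $a_j=A^g(\widehat x(jt_0))$, so that $a_{j+1}=P^g(a_j)$. Let $\bar E=E\circ A^{-1}$. Then $\bar E\circ P=\bar E$, and $E(\widehat x(jt_0))=\bar E(a_j)+O(r_n)$ by (A.10). Define
$$I(a)=\bar E(P^g(a))-\bar E(P(a))=\bar E(P^g(a))-\bar E(a).$$
It suffices to prove that $\sum_j|I(a_j)|\le Cr_n$, since the times between multiples of $t_0$ add only $O(r_n)$.

Let $v_j=|g(\widehat x(jt_0))|$, and let $J$ be the first index with $v_J\le h$.

For $j<J$, part 2 of Theorem 4.1 gives $v_j\ge ce^{c(J-j)}h$. Also $|P^g(a_j)-a_j|\ge cv_j$, because the velocity changes little during a time $t_0$. Since $r_n=o(h)$, (A.10) yields
$$|I(a_j)|\le Cr_n(J-j)^{-2}.$$
These terms sum to $O(r_n)$.

For $j\ge J$, the points $a_j$ converge to a fixed point $a_\infty$ of $P^g$, with $|a_j-a_\infty|\le Che^{-c(j-J)}$. At that point $I(a_\infty)=0$. Interpolating (A.10) with the bound on derivatives of order $\beta$ gives $\|DP^g-DP\|\le Ch^{\beta-1}$ on $\Omega_2$. Since $\bar E$ is bounded in $C^2$, the function $I$ has Lipschitz constant at most $Ch^{\beta-1}$ there. Hence
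$$\sum_{j\ge J}|I(a_j)|\le Ch^{\beta-1}h=Cr_n .\qquad∎$$

### A.3. Proof of Theorem 4.3

**Upper bounds.** The loss is continuous in $g$ for locally uniform convergence, and the classes are separable in that topology. So we can measurably select $\widehat g\in\mathcal G$ with $\mathcal L(\widehat g)\le\inf_{\mathcal G}\mathcal L+1/n$. On the event of Theorem 4.2, its error is at most $Cr_n$ for all time. Off that event, the error is at most $2$. This proves the upper bound in (4.2).

For (4.3), select $\widehat g$ in $\mathcal F$ instead. Iterating part 2 of Theorem 4.2 gives the bound $Cr_ne^{C\tau}$.

**Testing bounds.** We use [19, Theorems 2.2 and 2.5]. Suppose that hypotheses $0,\dots,M$ are pairwise at distance at least $\rho$ in the loss. The minimax risk is at least $c\rho$ in either of two cases:

- $M=1$, and the Kullback–Leibler divergence is at most $1/2$.
- $M\ge2$, and each divergence from hypothesis $0$ is at most $\frac1{16}\log M$.

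Revealing the initial states only increases divergences. For two fields with flows $\Phi$ and $\Phi'$, the divergence is therefore at most
$$\frac N{2\sigma^2}\sum_{k=0}^K\mathbb E|\Phi'_{t_k}(x_0)-\Phi_{t_k}(x_0)|^2 .\tag{A.11}$$

Let $x_*$ be the interior equilibrium of $f_*$. By (C2), $Df_*(x_*)$ is invertible on $\ker DE(x_*)$. The implicit function theorem gives smooth local coordinates $(E,w)$ in which the equilibria form the manifold $\Gamma=\{w=0\}$. All perturbations below are supported near $x_*$, in the interior of $X$.

**Lower bound in (4.2).** Choose $M\asymp1/h$ points $z_l\in\Gamma$ whose balls of radius $h$ are disjoint, and unit vectors $v_l\in\ker DE(z_l)$. Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$. For a small constant $c_1$, set
$$\rho=c_1h^\beta,\qquad H_l(x)=x+\rho\,\psi\Big(\frac{x-z_l}h\Big)v_l,\qquad f_l=(DH_l\,f_*)\circ H_l^{-1}.$$

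On the $l$-th ball, $|f_*|\le Ch$. Thus the derivatives of $(DH_l-I)f_*$ of order $j\le\beta$ are $O(\rho h^{-j})$. Also $\|H_l^{\pm1}-\mathrm{id}\|_{C^\beta}\le Cc_1$. It follows that $\|f_l-f_*\|_{C^\beta}\le Cc_1$.

The flow of $f_l$ is $H_l\circ\Phi_t\circ H_l^{-1}$, where $\Phi$ now denotes the flow of $f_*$. The GENERIC structure, including the Jacobi identity if present, is preserved by a change of coordinates. The map $H_l$ preserves $X$ and $\Omega_1$, and (C1) and (C2) hold for $E\circ H_l^{-1}$ with a larger constant. Hence $f_l\in\mathcal G$ when $B$ is large.

The point $\zeta_l=z_l+\rho v_l$ is an equilibrium of $f_l$, whereas $|f_*(\zeta_l)|\asymp\rho$. Under $f_*$, or under $f_{l'}$ with $l'\ne l$, this point moves a distance of order $\rho$ in time $t_0$, staying inside the $l$-th ball. So the fields $f_*,f_1,\dots,f_M$ are pairwise at distance at least $c\rho$ for every $\tau\ge1$.

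For $t\le T$, the flows of $f_l$ and $f_*$ differ by $O(\rho)$. They differ only if $x_0$ or $\Phi_t(x_0)$ lies in the $l$-th ball, which has probability $O(h^d)$. Thus (A.11) is at most
$$Cn\rho^2h^d=Cc_1^2\log n\le\tfrac1{16}\log M$$
for small $c_1$. This proves $\mathcal R_{\mathcal G}(\tau)\ge cr_n$. The same bound holds for $\mathcal F\supset\mathcal G$.

**Exponential growth in (4.3).** Let $Y$ be the coordinate field $\partial/\partial E_1$, multiplied by a smooth cutoff that equals one near $x_*$. For small $\lambda>0$, put
$$f^{(0)}=f_*+\lambda\,(E_1-E_1(x_*))\,Y .$$
Outside the support of $Y$, a trajectory from $X$ follows a trajectory of $f_*$ that starts in $X$. So it stays in $\Omega_1$, and $f^{(0)}\in\mathcal F$.

Let $H$ be the time-$s$ flow of $Y$, with $s=c_2n^{-1/2}$. Let $f^{(1)}\in\mathcal F$ be the image of $f^{(0)}$ under $H$. The two flows differ by $O(s)$ on $[0,T]$, so (A.11) is at most $1/2$ for small $c_2$. Both fields conserve $E_2,\dots,E_m$.

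The point $H(x_*)\in\Gamma$ is an equilibrium of $f^{(1)}$. Under $f^{(0)}$ it moves along $\Gamma$, with
$$E_1-E_1(x_*)=se^{\lambda t},$$
until this quantity reaches a fixed positive constant. For $\tau\ge1$, the two hypotheses are therefore at distance at least $c\min\{1,n^{-1/2}e^{\lambda\tau}\}$. The two-point bound completes the proof. ∎

## References

[1] J. S. R. Park, A. H. Hashim, S. W. Cheung, Y. Choi, and Y. Shin, *WGFINNs: Weak formulation-based GENERIC formalism informed neural networks*, arXiv:2604.02601, 2026.

[2] M. Grmela and H. C. Öttinger, *Dynamics and thermodynamics of complex fluids. I*, Phys. Rev. E, 56 (1997).

[3] Q. Hernández, A. Badías, D. González, F. Chinesta, and E. Cueto, *Structure-preserving neural networks*, J. Comput. Phys., 426 (2021).

[4] Z. Zhang, Y. Shin, and G. E. Karniadakis, *GFINNs: GENERIC formalism informed neural networks for deterministic and stochastic dynamical systems*, Philos. Trans. Roy. Soc. A, 380 (2022).

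[5] K. Lee, N. Trask, and P. Stinis, *Machine learning structure preserving brackets for forecasting irreversible processes*, NeurIPS, 2021.

[6] A. Gruber, K. Lee, H. Lim, N. Park, and N. Trask, *Efficiently parameterized neural metriplectic systems*, ICLR, 2025.

[7] J. Sulskis and S. Ravi, *Poisson-GENERIC neural operators: Exact metriplectic structure in function space via Casimir entropies*, arXiv:2610.05570, 2026.

[8] D. A. Messenger and D. M. Bortz, *Weak SINDy: Galerkin-based data-driven model selection*, Multiscale Model. Simul., 19 (2021).

[9] D. A. Messenger and D. M. Bortz, *Asymptotic consistency of the WSINDy algorithm in the limit of continuum data*, arXiv:2211.16000.

[10] C. Schötz, *Nonparametric estimation of ordinary differential equations: Snake and stubble*, arXiv:2407.14989.

[11] C. Schötz and M. Siebel, *Lower bounds for nonparametric estimation of ordinary differential equations*, preprint, 2024.

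[12] A. M. Stuart and A. R. Humphries, *Dynamical Systems and Numerical Analysis*, Cambridge University Press, 1996.

[13] E. Hairer, C. Lubich, and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, 2006.

[14] V. V. Kozlov, *Symmetries, Topology and Resonances in Hamiltonian Mechanics*, Springer, 1996.

[15] N. Fenichel, *Persistence and smoothness of invariant manifolds for flows*, Indiana Univ. Math. J., 21 (1971).

[16] T. Sauer, J. A. Yorke, and M. Casdagli, *Embedology*, J. Stat. Phys., 65 (1991).

[17] H. Ruzayqat, D. M. Bortz, and V. Dukić, *WAIVE-SDE: Weak-form asymptotically-unbiased instrumental-variable estimation for SDEs*, arXiv:2611.23951, 2026.

[18] C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist., 10 (1982).

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
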